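# The Memory Time of Escape Noise in Integrate-and-Fire Neurons: A Random-Pinning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing input noise by escape noise presupposes that the hazard rate depends mainly on the recent course of the noise-free membrane potential. We prove this for the renewal leaky integrate-and-fire neuron with Ornstein–Uhlenbeck input noise, and we determine the worst-case memory time exactly. Suppose that two bounded continuous stimuli produce the same noise-free potential during the last $M\ge4$ time units. Then the logarithms of the hazard rates differ by at most $KB^2e^{-M/\tau}$, where $B\ge1$ bounds the ratio of stimulus to noise amplitude and $K$ depends on neither. We give an explicit formula for the infimum of the admissible $\tau$. It equals the larger of the membrane and synaptic time constants if and only if these differ by a factor of at least two. Otherwise it exceeds both, by about 39% when they are equal. The proof rests on a general fact: the covariance of a nondegenerate Gaussian vector conditioned to stay below a barrier is an average of the covariances obtained by observing subsets of its coordinates exactly. As consequences, we obtain a finite-memory escape-noise model with a total-variation error bound, and an upper bound on the memory time for a class of stationary non-Markovian noises and sufficiently smooth stimuli.

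## 1 Introduction

Whether a noisy neuron fires in the next instant depends on its present input. It also depends on the fact that the neuron has not fired since its last spike. This silence carries information about the noise, and the information depends on the stimulus throughout the silent period. A description of firing by a rate is useful only if old information eventually becomes irrelevant.

This issue arises whenever the two standard noise models are compared. With *input noise*, a fluctuating potential meets a hard threshold. With *escape noise*, spikes are drawn from a hazard rate that depends on the noise-free potential. The second description underlies tractable population equations [1,2], and several approximate maps from the first to the second have been proposed [3–5]. An exact correspondence is known for white noise [6], but an exact hazard rate involves the whole history since the last spike.

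Schwalger [5] makes the underlying premise explicit: the hazard rate should be nearly local in time, for arbitrary stimuli. His level-crossing approximation stores the past in one variable, whose decay time is chosen heuristically as the sum $\tau_m+\tau_s$ of the membrane and synaptic time constants. This leaves open whether the true hazard rate has a memory time that is independent of the stimulus and the noise level, and what that time is.

Existing results on forgetting do not settle the question. Minorization arguments for killed Markov processes [7] give rates that depend on the killing, and hence on the stimulus and the noise level. Whiteley [8] proved a data-independent Wasserstein contraction for filters with log-concave likelihoods and isotropic signal noise. In that setting, conditioning never slows the contraction. Colored noise drives only one of two state variables, and we shall see that conditioning can then lengthen the memory. For non-Markovian Gaussian processes and a constant barrier, the existence of the time-averaged hazard rate was proved in [9].

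In this paper, we reduce the problem to deterministic interpolation. Sec. 2 defines the memory time and states its value. In Sec. 3, we adapt Royen's proof of the Gaussian correlation inequality [10,11] to show that a barrier acts on covariances like a random set of pins, and we deduce the locality of the hazard rate. Sec. 4 identifies the worst set of pins for the integrate-and-fire model and gives the resulting map to escape noise. Sec. 5 treats other noise spectra. Longer derivations are collected in the Appendix.

## 2 The leaky integrate-and-fire model and its memory time

We use the model of [5]. Below the threshold $V_T$,

$$\tau_m\dot V=-V+\mu(t)+\eta,\qquad \tau_s\dot\eta=-\eta+\sqrt{2\tau_s}\,\sigma_\eta\,\xi(t),\tag{1}$$

where $\xi$ is unit white noise and the stimulus $\mu$ is continuous. At the end $t_0$ of the refractory period, $V(t_0)=V_R<V_T$, and $\eta(t_0)$ is drawn afresh from its stationary law. The neuron is therefore a non-homogeneous renewal process.

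Let $u$ be the noise-free potential, so that $\tau_m\dot u=-u+\mu$ and $u(t_0)=V_R$. Put

$$\alpha=1/\tau_m,\quad \beta=1/\tau_s,\quad \sigma=\alpha\sqrt{2\beta}\,\sigma_\eta,\quad x=\frac{V-u}{\sigma},\quad b=\frac{V_T-u}{\sigma}.$$

The next spike is the first passage through the moving barrier $b$ of the process

$$(\partial_t+\alpha)(\partial_t+\beta)x=\xi,\qquad x(t_0)=0,\qquad \dot x(t_0)\sim\mathcal N\big(0,\tfrac1{2\beta}\big).\tag{2}$$

We place the present at $t=0$ and write $\lambda[b]$ for the hazard rate at that time. Time is measured in an arbitrary fixed unit. By $\|g\|_p$ we denote the maximum of $|g|,\dots,|g^{(p)}|$ over $[t_0,0]$. For bounded stimuli, $\|b\|_1$ is at most of the order of the stimulus amplitude divided by $\sigma$.

**Definition.** The *memory time* $\tau_{\rm mem}$ is the infimum of all $\tau>0$ for which there is a constant $K=K(\tau,\tau_m,\tau_s)$ with the following property. Let $M\ge4$, $t_0\le -M$ and $B\ge1$. Let $b_1,b_2$ be $C^1$ barriers with $\|b_i\|_1\le B$ and $b_1(t_0)=b_2(t_0)>0$ that coincide on $[-M,0]$. Then

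$$\big|\ln\lambda[b_1]-\ln\lambda[b_2]\big|\le KB^2e^{-M/\tau}.\tag{3}$$

Eq. (3) bounds a relative error, so it remains informative when firing is rare. The factor $B^2$ is the Arrhenius scale of $\ln\lambda$ at weak noise.

**Theorem 1.** *For the model (1),*

$$\tau_{\rm mem}=\sup_{d>0}\frac{d}{\operatorname{arcosh}F(d)},\qquad F(d)=\frac{\beta\coth\beta d-\alpha\coth\alpha d}{\alpha/\sinh\alpha d-\beta/\sinh\beta d},\tag{4}$$

*where $F$ is defined by continuity if $\alpha=\beta$. If $\tau_m$ and $\tau_s$ differ by a factor of at least two, then $\tau_{\rm mem}=\max(\tau_m,\tau_s)$. Otherwise,*

$$\max(\tau_m,\tau_s)<\tau_{\rm mem}\le\sqrt{\tau_m^2+\tau_s^2}.$$

For $\tau_m=\tau_s$, the choice $d=4.5\,\tau_m$ gives $\tau_{\rm mem}>1.387\,\tau_m$. Numerically, the supremum is about $1.39\,\tau_m$.

## 3 Pinning theory for a moving barrier

In this section, $x$ is any centered Gaussian process on $[t_0,0]$ with $C^1$ paths. We assume that its Cameron–Martin space contains all smooth functions that vanish at $t_0$. In particular, its values at distinct times in $(t_0,0]$ have a nonsingular covariance matrix.

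### 3.1 Hazard-rate representation

The hazard rate is $\lambda[b]=P[b]/S[b]$, where

$$S[b]=\Pr(x\le b\text{ on }[t_0,0])$$

is the survival probability and $P[b]$ is the first-passage-time density. For $C^1$ paths and barriers, this density is given by the Durbin–Rychlik formula [12,13]:

$$P[b]=p_0(b(0))\;\mathbb E\Big[\big(\dot x(0)-\dot b(0)\big)_+\,\mathbf 1\{x\le b\text{ on }[t_0,0]\}\;\Big|\;x(0)=b(0)\Big].\tag{5}$$

Here $p_0$ is the density of $x(0)$. We always use this version of the density. If $b(t_0)>0$, both $S[b]$ and $P[b]$ are positive by the Gaussian support theorem [14].

### 3.2 The covariance of the survivors

Let $X\in\mathbb R^n$ be Gaussian with nonsingular covariance $\Gamma$. For $J\subset\{1,\dots,n\}$, let $\Gamma_J$ be the corresponding principal submatrix. The covariance of $X$ when the coordinates in $J$ are *pinned*, that is, observed exactly, is

$$\Gamma^{(J)}=\Gamma-\Gamma_{\cdot J}\Gamma_J^{-1}\Gamma_{J\cdot}.$$

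**Theorem 2.** *Let $w_1,\dots,w_n:\mathbb R\to[0,\infty)$ be log-concave, with $\mathbb E\prod_iw_i(X_i)>0$. Let $\Sigma$ be the covariance of $X$ after its law has been reweighted by $\prod_iw_i(X_i)$ and normalized. Then there is a probability distribution $(\pi_J)$ on the subsets of $\{1,\dots,n\}$ such that*

$$\Sigma=\sum_J\pi_J\,\Gamma^{(J)}.\tag{6}$$

The proof is in Appendix A. Eq. (6) implies the Brascamp–Lieb bound $\Sigma\le\Gamma$ [15] for these weights. Unlike that bound, it also transfers off-diagonal decay from the pinned covariances to $\Sigma$, without loss and whatever the weights are.

### 3.3 Response to a displacement of the barrier

For a finite set of times $J\subset(t_0,0]$, let $\Gamma_J$ be the covariance matrix of $x_J$, and define

$$\mathcal E_J(f,g)=f_J^{\mathsf T}\Gamma_J^{-1}g_J,\qquad \Pi_Jg(t)=\mathbb E[x(t)\mid x_J=g_J].$$

Thus $\Pi_Jg$ is the interpolant of $g$ on $J$ with the smallest Cameron–Martin norm. Let $m[b](t)$ be the mean of $x(t)$ given $x\le b$ on $[t_0,-1]$.

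**Corollary 1.** *Let $b,f,g$ be $C^1$, with $b(t_0)>0$ and $f(t_0)=g(t_0)=0$. For $Z=S$ and for $Z=P$,*

$$\left|\ln\frac{Z[b+f+g]\,Z[b]}{Z[b+f]\,Z[b+g]}\right|\le\sup_J|\mathcal E_J(f,g)|.\tag{7}$$

*Moreover,*

$$\|m[b+g]-m[b]\|_{C^1[-1,0]}\le\sup_J\|\Pi_Jg\|_{C^1[-1,0]}.\tag{8}$$

*Proof.* Take a finite grid $T$, put $\Gamma=\Gamma_T$, and let $\varphi_\Gamma$ be the Gaussian density. For log-concave weights, consider

$$Z[b]=\mathbb E\prod_{t\in T}w_t\big(x(t)-b(t)\big)=\int\prod_{t\in T}w_t(y_t)\,\varphi_\Gamma(y+b_T)\,dy.$$

Let $\bar x$ be the weighted mean of the process and $\Sigma$ the weighted covariance of $x_T$. Differentiation gives

$$\nabla\ln Z=-\Gamma^{-1}\bar x_T,\qquad \nabla^2\ln Z=\Gamma^{-1}\Sigma\Gamma^{-1}-\Gamma^{-1}.$$

We insert (6) and use $\bar x=\Pi_T\bar x$ to obtain

$$\partial_f\partial_g\ln Z=-\sum_J\pi_J\,\mathcal E_J(f,g),\qquad \partial_g\bar x=\sum_J\pi_J\,\Pi_Jg.\tag{9}$$

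Integration yields (7) and (8) on the grid.

For $S$ and $m$, take $w_t=\mathbf 1_{(-\infty,0]}$ and let the grid become dense in the relevant interval. For $P$, replace the weight at $t=0$ by $\epsilon^{-1}\mathbf 1_{[-\epsilon,0]}$ and the weight at $t=-\delta$ by $(-y)_+/\delta$. Both are log-concave. Let $\epsilon\to0$, then refine the grid, and finally let $\delta\to0$. By dominated convergence, the limit is (5). ∎

### 3.4 Locality of the hazard rate

We impose two conditions, with a rate $\kappa>0$, an integer $p\ge1$, and constants that do not depend on $t_0\le-4$.

**(A)** $\mathbb E\|x\|_{C^1(I)}\le C$ for every interval $I\subset[t_0,0]$ of length at most one.

**(B)** Let $M\ge0$, and let $g\in C^p$ vanish at $t_0$ and on $(-M,0]$. For every finite $J$ and every smooth $f$ supported in $[-2,1]$,

$$\|\Pi_Jg\|_{C^1[-1,0]}\le Ce^{-\kappa M}\|g\|_p,\qquad |\mathcal E_J(f,g)|\le C_f\,e^{-\kappa M}\|g\|_p.$$

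Neither condition involves a barrier. From now on, $C$ and $c$ denote positive constants independent of $t_0$, $M$, $B$, $J$ and the barriers.

**Theorem 3.** *Assume (A) and (B). Let $M\ge4$, $t_0\le-M$ and $B\ge1$. Let $b_1,b_2\in C^p$ coincide on $[-M,0]$, with $\|b_i\|_p\le B$ and $b_1(t_0)=b_2(t_0)>0$. Then*

$$\big|\ln\lambda[b_1]-\ln\lambda[b_2]\big|\le CB\big(B+\sqrt M\big)e^{-\kappa M}.\tag{10}$$

*Proof.* We shall make both barriers fall steeply just before the present. By (7), this hardly changes the effect of the remote past. For a steeply falling barrier, the flux integrated over the barrier height is essentially a mean velocity, which (8) controls.

*Step 1: size of the surviving paths.* Let $b^*$ be any barrier with $b^*(t_0)>0$ and $b^*(t)\ge-B\min(1,t-t_0)$. We first show that

$$\|m[b^*]\|_{C^1[-1,0]}\le CB.\tag{11}$$

By (A), the local $C^1$ norms of $x$ have uniform Gaussian tails. Also $\Pr(x(t_0)\le0)\ge1/2$. Hence, for a fixed large $L$, the event

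$$x(t_0)\le0,\qquad |x(t)|,\,|\dot x(t)|\le L(1+|t|)\ \text{ for all }t\in[t_0,0]$$

has probability at least $1/4$. On this event $x\le b^*+g_0$, where

$$g_0(t)=CB(1-t)\tanh(t-t_0)$$

with $C$ large. Therefore $\|m[b^*+g_0]\|_{C^1[-1,0]}\le C$. Splitting $g_0$ by a partition of unity of unit scale and applying (B) gives

$$\|\Pi_Jg_0\|_{C^1[-1,0]}\le CB\sum_{k\ge0}(1+k)e^{-\kappa k}\le CB.$$

Now (8) proves (11).

Hargé's inequality [16] states that if a centered Gaussian vector $X$ is reweighted by a log-concave function, giving a law $\nu$, then $\mathbb E_\nu\phi(X-\mathbb E_\nu X)\le\mathbb E\phi(X)$ for every convex $\phi$. Apply it to $\phi=\exp(c\|\cdot\|^2_{C^1[-1,0]})$, first on finite grids and then in the limit. With (11), this gives

$$\Pr\big(\|x\|_{C^1[-1,0]}>r\;\big|\;x\le b^*\text{ on }[t_0,-1]\big)\le Ce^{-cr^2}\qquad(r\ge CB).\tag{12}$$

*Step 2: steepening the barrier.* Fix smooth cutoffs $0\le\theta_1,\theta_2\le1$ such that

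- $\theta_1$ is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$;
- $\theta_2$ is supported in $[-2,1]$ and equals one on $[-1,\frac12]$.

Put $R=C_0(B+\sqrt M)$ with $C_0$ large, and define

$$f_z(t)=z\,\theta_1(t)-4Rt\,\theta_2(t),\qquad |z|\le R.$$

By (7) and (B), for $Z=S$ and $Z=P$,

$$\ln\frac{Z[b_1+f_z]}{Z[b_2+f_z]}=\ln\frac{Z[b_1]}{Z[b_2]}+O(RBe^{-\kappa M}),$$

uniformly in $z$. Consequently, the quantities

$$Q_i=\frac1{S[b_i+f_R]}\int_{-R}^RP[b_i+f_z]\,dz$$

satisfy

$$\ln\frac{Q_1}{Q_2}=\ln\frac{\lambda[b_1]}{\lambda[b_2]}+O(RBe^{-\kappa M}).\tag{13}$$

*Step 3: evaluating $Q_i$.* Let $z^*=x(0)-b_i(0)$. By (5), the integral in $Q_i$ equals

$$\mathbb E\Big[\big(\dot x(0)-\dot b_i(0)+4R\big)_+;\ |z^*|\le R,\ x\le b_i+f_{z^*}\text{ on }[t_0,0]\Big].\tag{14}$$

On $[t_0,-1]$, every barrier $b_i+f_z$ equals $b_i^*=b_i+f_0\ge b_i$. Step 1 applies to $b_i^*$, with constants independent of $R$.

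Now consider the event $\|x-b_i\|_{C^1[-1,0]}\le R$. On $[-\frac12,0]$ it implies $x-b_i\le z^*+R|t|\le f_{z^*}$. On $[-1,-\frac12]$ it implies $x-b_i\le R\le f_{z^*}$. It also implies $|z^*|\le R$, as well as $x\le b_i+f_R$ on $[-1,0]$.

Thus, on this event, all constraints after time $-1$ hold automatically, both in (14) and in $S[b_i+f_R]$. The positive part in (14) can also be dropped. Using (12) on the complement, we find

$$Q_i=4R-\dot b_i(0)+\dot m[b_i^*](0)+O(e^{-cR^2}).$$

For large $C_0$, we have $Q_i\ge R$ by (11), and $e^{-cR^2}\le e^{-\kappa M}$. Since $\dot b_1(0)=\dot b_2(0)$, Eq. (8) and (B) give $|Q_1-Q_2|\le CBe^{-\kappa M}$. Together with (13), this proves (10). ∎

## 4 The memory time for colored input noise

### 4.1 Interpolation between pins

We return to the process (2). Its Cameron–Martin space consists of the functions $h\in H^2(t_0,\infty)$ with $h(t_0)=0$. The squared norm, which we call the energy, is

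$$\begin{aligned}\|h\|_{\rm CM}^2&=\int_{t_0}^\infty\big[(\partial_t+\alpha)(\partial_t+\beta)h\big]^2dt+2\beta\,\dot h(t_0)^2\\&=\int_{t_0}^\infty\big[\ddot h^2+(\alpha^2+\beta^2)\dot h^2+\alpha^2\beta^2h^2\big]dt+(\beta-\alpha)\dot h(t_0)^2.\end{aligned}\tag{15}$$

Between consecutive pins, an interpolant solves $(\partial_t^2-\alpha^2)(\partial_t^2-\beta^2)h=0$.

Consider a gap of length $d$ with zero end values and end slopes $s,s'$. Its contribution to the last integral is the boundary term $[\ddot h\dot h]$, which has the form

$$a(d)\,(s^2+s'^2)+2\gamma(d)\,ss'.$$

The solutions that are even and odd about the midpoint give, respectively,

$$a-\gamma=\frac{\beta^2-\alpha^2}{\beta\tanh\frac{\beta d}2-\alpha\tanh\frac{\alpha d}2},\qquad a+\gamma=\frac{\beta^2-\alpha^2}{\beta\coth\frac{\beta d}2-\alpha\coth\frac{\alpha d}2}.\tag{16}$$

It follows that $a/\gamma=F(d)$. Both expressions in (16) are positive, and $\gamma>0$ because $y/\sinh y$ decreases.

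As $d\to0$, we have $a\sim4/d$ and $\gamma\sim2/d$. As $d\to\infty$, we have $a\to\alpha+\beta$ and $\gamma\to0$. Hence

$$a(d)\asymp1+1/d,\qquad \rho:=\sup_d\gamma(d)/a(d)<1.\tag{17}$$

Define

$$\kappa(d)=\frac{\operatorname{arcosh}F(d)}d,\qquad \kappa_*=\inf_{d>0}\kappa(d).$$

We show in Sec. 4.2 that $0<\kappa_*\le\min(\alpha,\beta)$. The number $\kappa(d)$ is the decay rate of an interpolant along equally spaced pins. The first lemma says that no other arrangement of pins gives a slower rate than the worst equal spacing.

**Lemma 1.** *The process (2) satisfies (A) and (B) with $p=1$, for every $\kappa\in(0,\kappa_*)$.*

The second lemma follows by realizing equally spaced pins with a stimulus.

**Lemma 2.** *If (3) holds for some $\tau$ and $K$, then $1/\tau\le\kappa(d)$ for every $d>0$.*

The proofs are in Appendices B and C. Theorem 3 and Lemma 1 give $\tau_{\rm mem}\le1/\kappa_*$, and Lemma 2 gives the reverse inequality. This proves (4).

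### 4.2 The transition at a ratio of two

Since $F$ is symmetric in $\alpha$ and $\beta$, we may assume here that $\alpha\le\beta$. As $d\to\infty$,

$$\operatorname{arcosh}F(d)=\alpha d+o(1)+\begin{cases}\ln\dfrac{\beta-\alpha}{\alpha},&\alpha<\beta,\\[1ex]-\ln(\alpha d),&\alpha=\beta.\end{cases}$$

Together with (17), this shows that $0<\kappa_*\le\alpha$, and that $\kappa_*<\alpha$ if $\beta<2\alpha$.

For $\beta>\alpha$, the inequality $F(d)\ge\cosh\alpha d$ is equivalent to

$$\beta\,\frac{\cosh\beta d+\cosh\alpha d}{\sinh\beta d}\ge2\alpha\coth\alpha d.$$

The left side is at least $\beta\coth(\beta d/2)$. Since $y\coth y$ increases, the inequality holds for all $d$ when $\beta\ge2\alpha$. In that case $\kappa_*=\alpha$.

It remains to prove the upper bound in Theorem 1. For real $\omega$ and $0\le\kappa\tau<1$,

$$\big|\arg\big(1+\tau^2(\omega+i\kappa)^2\big)\big|\le\arcsin(\kappa\tau).\tag{18}$$

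Suppose that $\kappa^2(\tau_m^2+\tau_s^2)<1$. By (18), the stationary spectrum $W(\omega)=[(\alpha^2+\omega^2)(\beta^2+\omega^2)]^{-1}$ satisfies $\operatorname{Re}W(\omega+i\kappa)>0$. If $C_x$ is the stationary covariance, Poisson summation gives

$$\sum_{k\in\mathbb Z}(-1)^ke^{\kappa kd}C_x(kd)=\frac1d\sum_{j\text{ odd}}W\Big(\frac{j\pi}d+i\kappa\Big)>0.$$

For $\alpha<\beta$, the left side is a positive multiple of

$$\frac{\beta\sinh\alpha d}{\cosh\alpha d+\cosh\kappa d}-\frac{\alpha\sinh\beta d}{\cosh\beta d+\cosh\kappa d},$$

which has the sign of $F(d)-\cosh\kappa d$. Hence $\kappa(d)\ge\kappa$. The case $\alpha=\beta$ follows by continuity. This completes the proof of Theorem 1. ∎

### 4.3 Link function

We can now construct an escape-noise neuron that sees only a finite window. If $t_0\ge-M-1$, it uses the exact hazard rate. Otherwise it uses $\lambda[\tilde b]$, where $\tilde b=b$ on $[-M,0]$ and

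$$\tilde b(t)=b(t_0)+\theta_1(t+M)\big[b(-M)-b(t_0)+\dot b(-M)(t+M)\big],\qquad t\le-M.$$

The value $b(t_0)=(V_T-V_R)/\sigma$ is a model parameter. This hazard rate therefore depends only on the time since the last spike and on $u$ during the last $M+1$ time units.

**Corollary 2.** *Let $\tau>\tau_{\rm mem}$, $M\ge4$ and $B\ge1$. For every continuous stimulus with $|b|,|\dot b|\le B$ on $[t_0,\infty)$, the interspike-interval laws of this escape-noise neuron and of the model (1) differ in total variation by at most $CB^2e^{-M/\tau}$.*

*Proof.* Since $\|\tilde b\|_1\le CB$, the two hazard rates agree at all times within a factor $e^{\pm\epsilon}$, where $\epsilon=CB^2e^{-M/\tau}$. Generate both spikes by thinning a Poisson process whose rate is the larger of the two. At its first event, both neurons fire with probability at least $e^{-\epsilon}$. ∎

A window of length about $\tau\ln(CB^2/\epsilon)$ thus suffices for accuracy $\epsilon$, however long the interspike intervals are.

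## 5 Other Gaussian input noises

Theorems 2 and 3 do not use the Markov property. As an application, let $x$ be stationary, so that the reset acts only on the noise-free potential.

**Theorem 4.** *Let $s>3/2$ and $\kappa>0$. Suppose that the spectral density $W$ of $x$ extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le\kappa$, and that on this strip*

$$c(1+|z|)^{2s}\le\operatorname{Re}\frac1{W(z)}\le\frac1{|W(z)|}\le C(1+|z|)^{2s}.$$

*Then the conclusion of Theorem 3 holds with $p=\lceil s\rceil$.*

*Proof.* The paths are $C^1$, condition (A) holds, and the Cameron–Martin space is $H^s(\mathbb R)$. We verify (B) with an exponential weight, following Combes and Thomas [17]. The form

$$\mathfrak a(h,v)=\frac1{2\pi}\int\frac{\hat h(\omega)\overline{\hat v(\omega)}}{W(\omega+i\kappa)}\,d\omega$$

is bounded and coercive on $H^s$. Write $\Pi_Jg=\sum_k\phi_kC_x(\cdot-t_k)$ and put $h=e^{\kappa t}\Pi_Jg$. Then

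$$\mathfrak a(h,v)=\sum_k\phi_ke^{\kappa t_k}v(t_k).$$

Extend $g$ to a $C^p$ function of comparable norm supported in $[t_0-1,1]$, using the zero extension on the right if $M>0$. The function $h-e^{\kappa t}g$ vanishes on $J$, so $\mathfrak a(h,h)=\mathfrak a(h,e^{\kappa t}g)$. Therefore

$$\|h\|_{H^s}\le C\|e^{\kappa t}g\|_{H^s}\le Ce^{-\kappa M}\|g\|_p.$$

Both parts of (B) follow, because $H^s\subset C^1$ and $\mathcal E_J(f,g)=\mathfrak a(h,e^{-\kappa t}f)$. ∎

For white noise passed through $n\ge2$ low-pass filters with time constants $\tau_j$, Eq. (18) shows that one may take $\kappa=1/\sum_j\tau_j$. The theorem also applies, with some $\kappa>0$, when the noise entering these filters has covariance $\delta(t)+c_{\rm in}(t)$, provided that $c_{\rm in}$ is bounded and decays exponentially and the spectrum has no real zero. Such noise need not have a finite-dimensional Markov representation.

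## 6 Discussion

We have shown that the hazard rate of the colored-noise integrate-and-fire neuron forgets the noise-free potential exponentially fast. A single rate works for all bounded continuous stimuli and all noise levels, above and below threshold. For the parameters $\tau_m=10$ ms and $\tau_s=4$ ms used in [5], the memory time is exactly 10 ms. The heuristic decay time $\tau_m+\tau_s$ is always an overestimate of $\tau_{\rm mem}$.

When the two time constants are close, the hazard rate can remember for longer than the free membrane potential does. The reason is that a pin fixes the position of a path but leaves its velocity free. A displacement on one side of the pin is passed to the other side with the opposite sign, as by a lever. A suitably spaced row of pins transmits a displacement farther than free relaxation does.

The result has three limitations. First, $\tau_{\rm mem}$ is a worst-case quantity with the normalization (3). Our extremal examples use weak noise and stimuli under which survival is improbable, and a particular stimulus may be forgotten much faster. Second, the link function of Sec. 4.3 still requires the evaluation of a Gaussian path integral. Third, for the noises of Sec. 5 we obtain only an upper bound on the memory time. Whether equally spaced pins remain extremal for longer cascades of filters is open.

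## Appendix A: Proof of the covariance representation

The Laplace-transform argument below, including the use of three independent copies, is Royen's [10,11]. We apply it to second moments and combine it with the classical duplication of variables to treat one-sided weights.

### A.1 Reduction to symmetric boxes

Let $X,X'$ be independent samples of the weighted law. Put $Y=(X+X')/2$ and $Z=(X-X')/\sqrt2$, so that $\Sigma=\mathbb E\,ZZ^{\mathsf T}$. Given $Y=y$, the density of $Z$ is proportional to

$$\varphi_\Gamma(z)\prod_iw_i\big(y_i+z_i/\sqrt2\big)\,w_i\big(y_i-z_i/\sqrt2\big).$$

Each factor of the product is even and log-concave in $z_i$, so its superlevel sets are symmetric intervals. The law of $Z$ is therefore a mixture of the laws of $\mathcal N(0,\Gamma)$ conditioned on symmetric, possibly unbounded, boxes. The convex hull of the matrices $\Gamma^{(J)}$ is compact, so it suffices to treat one box.

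### A.2 Symmetric boxes

Now let $Z\sim\mathcal N(0,\Gamma)$. For $r\in(0,\infty)^n$, put

$$E_r=\{Z_i^2/2\le r_i\text{ for all }i\},\qquad G(r)=\mathbb E[ZZ^{\mathsf T};E_r].$$

For $s\in(0,\infty)^n$, write

$$\Lambda=\operatorname{diag}(s),\qquad s_J=\prod_{i\in J}s_i,\qquad D(s)=\det(I+\Gamma\Lambda).$$

Gaussian integration gives

$$\int e^{-s\cdot r}\Pr(E_r)\,dr=\frac{D^{-1/2}}{\prod_is_i},\qquad \int e^{-s\cdot r}G(r)\,dr=\frac{D^{-1/2}}{\prod_is_i}\,(\Gamma^{-1}+\Lambda)^{-1}.\tag{19}$$

With $A=\Gamma^{-1}$, we have

$$\det(A+\Lambda)=\sum_Js_J\det A_{J^c},\qquad \det A_{J^c}=\det\Gamma_J/\det\Gamma.$$

Moreover, $(A_{J^c})^{-1}$, padded with zeros, equals $\Gamma^{(J)}$. The determinant expansion and its derivative with respect to $A$ thus give

$$D=\sum_Js_J\det\Gamma_J,\qquad D\,(\Gamma^{-1}+\Lambda)^{-1}=\sum_Js_J\det\Gamma_J\;\Gamma^{(J)}.\tag{20}$$

Identities of this kind are familiar from weighted least squares [18].

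The function $D^{-3/2}$ is the Laplace transform of a probability density, namely that of the sum of three independent copies of $(Z_i^2/2)_i$. Division by $s_i$ corresponds to integration in $r_i$. Hence

$$\det\Gamma_J\;D^{-3/2}\prod_{i\notin J}s_i^{-1}$$

is the Laplace transform of a nonnegative function $q_J(r)$. By (19), (20) and the uniqueness of Laplace transforms,

$$\Pr(E_r)=\sum_Jq_J(r),\qquad G(r)=\sum_Jq_J(r)\,\Gamma^{(J)}$$

for almost every $r$. So $G(r)/\Pr(E_r)$ lies in the convex hull for almost every $r$. By continuity, it does so for all $r\in(0,\infty]^n$. ∎

## Appendix B: Decay along arbitrary pins (Lemma 1)

Condition (A) holds because $x(t)=X(t)-e^{-\alpha(t-t_0)}X(t_0)$ with $X$ stationary. To prove (B), let $J=\{t_1<\dots<t_N\}$ and write

$$h=\Pi_Jg,\qquad s_k=\dot h(t_k),\qquad d_k=t_{k+1}-t_k,\qquad d_N=\infty.$$

We abbreviate $a_k=a(d_k)$ and $\gamma_k=\gamma(d_k)$. Recall that $\kappa<\kappa_*\le\min(\alpha,\beta)$.

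### B.1 A single gap

Consider a solution on $[0,d]$ with end values $y,y'$ and end slopes $s,s'$. Up to terms independent of the slopes, its energy is

$$a(s^2+s'^2)+2\gamma ss'+2rs+2r's',$$

where $r$ and $r'$ are linear in $(y,y')$.

For $d\le1$, put $Y=|y|+|y'-y|/d$. Then

$$|r|+|r'|\le CY/d,\qquad \|h\|_{C^1[0,d]}\le C(Y+|s|+|s'|).\tag{21}$$

To see this, subtract $y$, divide by $d$ and rescale to $[0,1]$. The resulting boundary problem is uniquely solvable and depends continuously on $d\in[0,1]$. At $d=0$ it is cubic Hermite interpolation.

For $1\le d\le\infty$, we have

$$\begin{gathered}\gamma\le Ce^{-\kappa d},\qquad |r|\le C(|y|+e^{-\kappa d}|y'|),\qquad |r'|\le C(|y'|+e^{-\kappa d}|y|),\\ |h(t)|+|\dot h(t)|\le Ce^{-\kappa t}(|y|+|s|)+Ce^{-\kappa(d-t)}(|y'|+|s'|).\end{gathered}\tag{22}$$

Here one uses as a basis the two solutions that decay from each end. The boundary matrix is invertible for every $d$. Its diagonal blocks are fixed and invertible, and its off-diagonal blocks are $O(e^{-\kappa d})$.

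### B.2 A uniform bound

We use diagonal dominance, as for cubic splines [19]. Minimizing the energy in $s_k$ gives, for $k\ge1$,

$$\gamma_{k-1}s_{k-1}+(a_{k-1}+a_k)s_k+\gamma_ks_{k+1}=-r'_{k-1}-r_k.$$

By (17), (21) and (22), the right side has modulus at most $C(a_{k-1}+a_k)\|g\|_1$. For the first gap, this uses $g(t_0)=0$. At the reset, the equation is

$$(a_0+\beta-\alpha)s_0+\gamma_0s_1=-r_0.$$

If $\alpha>\beta$, Eq. (16) gives $a_0-\gamma_0\ge(\alpha^2-\beta^2)/\alpha$. Thus, in all cases,

$$a_0+\beta-\alpha-\gamma_0\ge\frac{\beta}{\alpha+\beta}(a_0-\gamma_0)\ge ca_0.$$

Since $\rho<1$, the equation at an index where $|s_k|$ is largest yields $\max_k|s_k|\le C\|g\|_1$. By (21) and (22),

$$\|h\|_{C^1[t_0,\infty)}\le C\|g\|_1.\tag{23}$$

### B.3 The decay rate

We now show that

$$\|h\|_{C^1[-2,1]}\le Ce^{-\kappa M}\|g\|_1.\tag{24}$$

By (23), we may assume $M\ge4$ and $t_0<-M$. If $(-M,0]$ contains no pin, apply (22) to $[-M,\infty)$. Otherwise, let $t_k$ be its first pin. Then $h(t_l)=0$ for all $l\ge k$.

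For $l\ge k$, let $e_l$ be the least energy on $[t_l,\infty)$ of a function that vanishes at $t_l,\dots,t_N$ and has slope one at $t_l$. Minimizing over the next slope gives

$$e_N=\alpha+\beta,\qquad e_l=a_l-\frac{\gamma_l^2}{a_l+e_{l+1}},\qquad s_{l+1}=-\frac{\gamma_l}{a_l+e_{l+1}}\,s_l.\tag{25}$$

In particular, $e_l\le a_l$ and $|s_{l+1}|\le\rho|s_l|$. Dropping the later pins shows that $e_l\ge\alpha+\beta$.

The energy remaining after $t_l$ is $U_l=e_ls_l^2$. With $a=a_l$, $\gamma=\gamma_l$ and $e=e_{l+1}$, the inequality of arithmetic and geometric means gives

$$U_{l+1}=\frac{\gamma^2\,U_l}{2a^2-\gamma^2+ae+a(a^2-\gamma^2)/e}\le\frac{\gamma^2\,U_l}{\big(a+\sqrt{a^2-\gamma^2}\big)^2}=e^{-2\kappa(d_l)d_l}\,U_l.\tag{26}$$

This bound involves only one gap, which explains why equal spacing is the worst case.

The initial energy $U_k$ may be large if pins cluster. Let $j\ge k$ be the first index with $d_j\ge\rho^{2(j-k)}$. Then

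$$t_j-t_k\le\frac1{1-\rho^2},\qquad U_j\le a_j\,\rho^{2(j-k)}s_k^2\le Cs_k^2.$$

We use $|s_l|\le|s_k|$ up to index $j$ and (26) afterwards. This gives

$$|s_l|\le C|s_k|\,e^{-\kappa(t_l-t_k)}\qquad(l\ge k).$$

Next we claim that $|s_k|\le Ce^{-\kappa(t_k+M)}\|g\|_1$. If $t_k+M\le1$, this follows from (23). Otherwise, regard $[-M,t_k]$ as a gap with $y'=0$. Optimality gives $(a+e_k)s_k=-\gamma\dot h(-M)-r'$, and the claim follows from (22) and (23).

Hence $|s_l|\le Ce^{-\kappa(t_l+M)}\|g\|_1$ for all $l\ge k$. Applying (21) and (22) on each gap proves (24).

Finally, for smooth $f$ supported in $[-2,1]$,

$$\mathcal E_J(f,g)=\langle f,h\rangle_{\rm CM}=\int h\,(\partial_t^2-\alpha^2)(\partial_t^2-\beta^2)f\,dt.$$

So (24) implies both parts of (B). ∎

## Appendix C: Stimuli that realize equally spaced pins (Lemma 2)

Fix $d>0$. For large $N$, put $t_k=(k-N)d$ for $0\le k\le N$, and let $J=\{t_1,\dots,t_{N-1}\}$. Constants in this appendix may depend on $d$, but not on $N$.

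### C.1 Influence of the first pin

Let $w$ be the coefficient of $x(t_1)$ in $\mathbb E[x(0)\mid x_J]$. We claim that

$$|w|\ge ce^{-\kappa(d)Nd}.\tag{27}$$

Condition on $x(t_2)=\dots=x(t_{N-1})=0$. Under this conditioning, $w=\operatorname{Cov}(x(t_1),x(0))/\operatorname{Var}x(t_1)$, and the denominator is bounded. Since $(x,\dot x)$ is Markov,

$$\operatorname{Cov}\big(x(t_1),x(0)\big)=c_1c_2\operatorname{Cov}\big(\dot x(t_2),\dot x(t_{N-1})\big).$$

Here $c_2=(e^{-\alpha d}-e^{-\beta d})/(\beta-\alpha)>0$, understood as a limit if $\alpha=\beta$.

The constant $c_1$ is the midpoint value of the energy minimizer on $[t_0,t_2]$ with zero end values and slope one at $t_2$. Its slope at $t_0$ is $-\gamma(2d)/(a(2d)+\beta-\alpha)<0$, so its even part is nonzero. At the midpoint, the odd part vanishes, and the even part is a nonzero multiple of $(\operatorname{sech}\alpha d-\operatorname{sech}\beta d)/(\beta-\alpha)$. Thus $c_1\neq0$.

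By (25),

$$\big|\operatorname{Cov}\big(\dot x(t_2),\dot x(t_{N-1})\big)\big|=\operatorname{Var}\dot x(t_2)\prod_{l=2}^{N-2}\frac{\gamma}{a+e_{l+1}},\qquad \operatorname{Var}\dot x(t_2)\ge\frac1{a(2d)+a(d)}.$$

The map $e\mapsto a-\gamma^2/(a+e)$ is a contraction of $[0,\infty)$ with fixed point $e_*=\sqrt{a^2-\gamma^2}$. Hence $\sum_l|e_l-e_*|\le C$. Since $\gamma/(a+e_*)=e^{-\kappa(d)d}$, Eq. (27) follows.

### C.2 Barrier values at the pins

Let $\Gamma$ be the covariance matrix of $(x(t_1),\dots,x(t_N))$. Its absolute row sums are bounded. Interpolation by disjoint smooth bumps shows that $\Gamma^{-1}$ and $\Gamma_J^{-1}$ have bounded operator norms.

Let $\mathbf e_k$ be the coordinate vectors, fix a small $\epsilon>0$, and put

$$y^{(1)}=-\Gamma(1,\dots,1,0)^{\mathsf T}+\epsilon\,\mathbf e_N,\qquad y^{(2)}=y^{(1)}-\epsilon\operatorname{sign}(w)\,\mathbf e_1.$$

For each $i$, consider two problems:

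- minimize $\frac12\|h\|_{\rm CM}^2$ subject to $h\le y^{(i)}$ on $J$, with minimum $I_S^{(i)}$;
- minimize the same quantity with the additional constraint $h(0)=y^{(i)}_N$, with minimum $I_P^{(i)}$.

At $\epsilon=0$, the Lagrange multipliers of all inequality constraints equal one. They remain positive for a small $\epsilon$ independent of $N$. All four minimizers therefore interpolate the prescribed values on $J$.

Let $v=\operatorname{Var}(x(0)\mid x_J)\le C$. The Schur complement formula gives

$$I_P^{(1)}-I_S^{(1)}=\frac{\epsilon^2}{2v},\qquad I_P^{(2)}-I_S^{(2)}=\frac{\epsilon^2(1+|w|)^2}{2v}.\tag{28}$$

By our choice of sign, the minimizer for $I_S^{(i)}$ lies below $y_N^{(i)}$ at time zero.

### C.3 The weak-noise limit

The entries of $y^{(i)}$ are bounded. By (23), the four minimizers have bounded $C^1$ norms. Put $y_0^{(i)}=1$ and, for a large constant $L$, define

$$\psi_i(t)=\min_{0\le k\le N}\big(y_k^{(i)}+L|t-t_k|\big).$$

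Then $\psi_i$ lies above its two minimizers, $\psi_i(t_k)=y_k^{(i)}$, and $\psi_1=\psi_2$ on $[t_2,0]$.

Round the corners to obtain $C^1$ functions with $\psi_i\le\psi_i^\delta\le\psi_i+\delta$. This can be done so that the endpoint values are unchanged, $\|\psi_i^\delta\|_1\le C$, and the two functions coincide on $[t_3,0]$.

We use the Gaussian large-deviation principle [14]: as $\sigma\to0$, the process $\sigma x$ satisfies it in $C^1[t_0,0]$ with speed $\sigma^{-2}$ and rate $\frac12\|h\|_{\rm CM}^2$. The same principle applies to the Gaussian process pinned at time zero. It yields

$$\begin{aligned}-\sigma^2\ln S[\psi_i^\delta/\sigma]&\to\min\big\{\tfrac12\|h\|_{\rm CM}^2:\ h\le\psi_i^\delta\big\},\\ -\sigma^2\ln P[\psi_i^\delta/\sigma]&\to\min\big\{\tfrac12\|h\|_{\rm CM}^2:\ h\le\psi_i^\delta,\ h(0)=\psi_i^\delta(0)\big\}.\end{aligned}$$

The upper and lower large-deviation bounds agree because each constraint set is convex and has a smooth interior point in the corresponding $C^1$ space. The velocity factor in (5) does not affect the exponent. For the upper bound this follows from Hölder's inequality. For the lower bound, the factor is bounded below near any interior point.

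Each of these minima is at most the corresponding $I_S^{(i)}$ or $I_P^{(i)}$, since the earlier minimizers are feasible. Each is at least the minimum obtained by keeping only the constraints at the pins. They therefore converge to $I_S^{(i)}$ and $I_P^{(i)}$ as $\delta\to0$.

The barriers $b_i=\psi_i^\delta/\sigma$ describe fixed bounded stimuli at vanishing noise. Apply (3) to them with $B=C/\sigma$ and $M=(N-3)d$. Multiply by $\sigma^2$, let $\sigma\to0$, and then let $\delta\to0$. By (27) and (28),

$$ce^{-\kappa(d)Nd}\le\frac{\epsilon^2|w|}{v}\le CKe^{-(N-3)d/\tau}.$$

Letting $N\to\infty$ gives $1/\tau\le\kappa(d)$. ∎
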